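\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{defn}{Definition}
\newcommand{\E}[1]{\mathbb{E}\left\{#1\right\}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Max Weight Scheduling in Unknown Environments with One Memory State per Option}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Every slot, the controller of a queueing system picks one of $K$ stage-1 options, observes an independent outcome from an unknown option-dependent distribution, and then takes a stage-2 action. Arrivals, services and penalties are bounded. We ask how many memory states, apart from the backlogs, a time-invariant controller needs in order to stabilize every such system that has positive slack. The answer is exactly $K$. It suffices to remember the current option, and the resulting backlog is polynomial in $K$ and in the inverse of the unknown slack $\epsilon$. With $m<K$ states and exogenous arrivals, the fraction of capacity that can be guaranteed lies between $1/\lceil K/m\rceil$ and $m/K$. Given the usual virtual queues, the same rule comes arbitrarily close to the minimum of a convex cost under time average constraints. For a single queue, $K$ states give backlog $O((K/\epsilon)\log(K/\epsilon))$, which is worst case optimal up to the logarithm even among controllers with unlimited memory. For finite channel models with exogenous arrival rates approaching any fixed point of the capacity region, $K2^{K+1}$ states give backlog $O(\epsilon^{-1}\log(1/\epsilon))$, with a system-dependent constant.
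\end{abstract}

\section{Introduction}

Consider a queueing system in slotted time whose controller acts twice per slot. It first selects an option $k(t)\in\{1,\ldots,K\}$. This reveals an outcome $\omega(t)$, drawn from a distribution $F_{k(t)}$ that the controller does not know. It then selects an action $I(t)$. The triple $(k(t),\omega(t),I(t))$ determines bounded arrivals, services and penalties. This model is due to Neely \cite{neely}, \cite{nrp}. The options might be the subsets of wireless channels that can be measured, or the commodities that a node can broadcast to its neighbors.

There are two cases in which stability requires no memory:
\begin{itemize}
\item (Special Case 1) There is only one option.
\item (Special Case 2) The controller is given $F_1,\ldots,F_K$.
\end{itemize}
In both, a max-weight rule \cite{te} that sees only the present backlogs and the present outcome stabilizes every system that has some slack $\epsilon>0$.

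The general case looks different. The algorithm of \cite{neely} estimates a \emph{max-weight functional} for each option from a window of $W$ samples. Its strong stability guarantee needs $W$ of order $K^2/\epsilon^2$, so no fixed window is guaranteed to cover all of the capacity region. Some growth of memory as $\epsilon\to0$ might seem unavoidable, since options whose drifts differ by $\epsilon$ must be told apart. Indeed, a time-invariant finite automaton cannot identify the better of two nondegenerate coins with vanishing error \cite{ch}.

In this paper we show that no growth is needed, and we find the exact amount of memory that is.
\begin{itemize}
\item A controller that remembers only its current option stabilizes every system with positive slack, for any number of queues and any outcome space (Theorem \ref{thm:stable}). It stores no samples and does not know $\epsilon$.
\item With the virtual queues of \cite{neely}, and under the assumptions made there, the same controller solves the convex optimization problem of that paper to any desired accuracy (Theorem \ref{thm:cost}).
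\item A time-invariant controller with $m<K$ states cannot guarantee more than a fraction $m/K$ of capacity. For exogenous arrivals this is tight when $m$ divides $K$ (Theorem \ref{thm:converse}).
\item Bounded memory is compatible with backlog of order $1/\epsilon$, up to a logarithm. We prove this for a single queue with $K$ states (Theorem \ref{thm:single}), and for finite channel models in heavy traffic with $K2^{K+1}$ states (Theorem \ref{thm:heavy}).
\end{itemize}

Work on queues with unknown service rates mostly relies on estimates, as in \cite{ksjs}, \cite{ysy}, \cite{flw}. Work in \cite{flw} attains backlog $\tilde O(1/\epsilon)$ in single-stage models by keeping empirical means and counts. The idea of avoiding estimation, by moving through a list of controllers when the state grows, comes from adaptive control \cite{mart}, \cite{fb}. It is related to the finite memory rules of \cite{robbins}. Anton and Borst \cite{ab} have presented a scheduling-based approach to multi-class queues with unknown service rates. As far as we know, the schemes in \cite{mart}, \cite{fb}, \cite{ab} keep a running threshold or monitoring signal, and so use unbounded memory. The randomized scheduler of \cite{tass} stores only its previous schedule, but it must be able to evaluate weights exactly. Memory requirements for stability are studied in \cite{gtz} for dispatching with limited messages, and in \cite{xz} for scheduling over a noisy information channel. We know of no earlier result that determines the memory needed to make up for unknown stage-1 distributions.

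\section{The Finite Memory Control Problem}

There are $K\geq2$ options and $L$ queues, with entrywise dynamics
\[ Q(t+1)=\max[Q(t)-\mu(t),0]+A(t). \]
Given $k(t)=k$, the outcome $\omega(t)$ has distribution $F_k$ and is independent of the past. The arrivals $A(t)\geq0$, services $\mu(t)\geq0$ and penalties $x(t)$ are known bounded functions of $(k(t),\omega(t),I(t))$. As in \cite{neely}, we take minima over the stage-2 set $\mathcal I$ to be attained, by measurable choices. The initial state is deterministic.

Let $\overline x(T)=\frac1T\sum_{t<T}\E{x(t)}$. For a continuous convex function $f$ and a linear map $h$, the problem is:
\begin{eqnarray}
\mbox{Minimize:} & \limsup_{T\to\infty} f(\overline x(T)) \label{eq:min}\\
\mbox{Subject to:} & \limsup_{T\to\infty} h(\overline x(T))\leq b \label{eq:con}\\
& \limsup_{T\to\infty}\frac1T\sum_{t<T}\E{\|Q(t)\|}<\infty \label{eq:stab}
\end{eqnarray}
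Property (\ref{eq:stab}) is \emph{strong stability}. Norms are Euclidean. Let $f^*$ be the optimal value.

A \emph{stationary randomized policy} draws $k(t)$ from a fixed distribution and draws $I(t)$ as a fixed randomized function of $(k(t),\omega(t))$.

\emph{Assumption 1 (Slackness):} For some $\epsilon\in(0,1]$, there is a stationary randomized policy under which all entries of $\E{\mu-A}$ and of $b-h(\E{x})$ are at least $\epsilon$.

\emph{Assumption 2 (Optimality):} There is a stationary randomized policy with $\E{\mu-A}\geq0$, $h(\E{x})\leq b$ and $f(\E{x})=f^*$.

These are the assumptions of \cite{neely} without forced exploration. Only Theorem \ref{thm:cost} uses the second.

\subsection{Auxiliary Variables and Virtual Queues}

Let $\mathcal X$ be a box containing all penalty vectors, enlarged by $\sigma>0$ on each side. Following \cite{neely}, the controller chooses an auxiliary vector $\gamma(t)\in\mathcal X$ and updates
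\[ U(t+1)=\max[U(t)+h(x(t))-b,0],\qquad Z(t+1)=Z(t)+x(t)-\gamma(t). \]
The queues $U$ are absent if there are no constraints (\ref{eq:con}), and $Z$ and $\gamma$ are absent if there is no cost. Define
\[ \Theta=[Q;U;Z],\qquad y=[A-\mu;\ h(x)-b;\ x-\gamma]. \]
By dividing all quantities by one known constant, we choose units in which we always have
\begin{equation}\label{eq:units}
\|A\|^2+\|\mu\|^2+\|h(x)-b\|^2+\|x-\gamma\|^2\leq1.
\end{equation}
Both $\epsilon$ and $\sigma$ are measured in these units.

\subsection{Controllers with $m$ States}

\begin{defn}
An \emph{$m$-state controller} has a memory $s(t)\in\{1,\ldots,m\}$. It draws $k(t)$ from a distribution determined by $(\Theta(t),s(t))$. It draws its other decisions and $s(t+1)$ from a distribution determined by $(\Theta(t),s(t),k(t),\omega(t))$. These rules depend neither on $t$ nor on $F_1,\ldots,F_K$.
\end{defn}

Thus a clock counts as memory, while the backlogs do not. For pure stability problems $\Theta=Q$, and $s(t)$ is the only thing the controller stores.

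\subsection{The Lyapunov Function}

Define $R(t)=\|\Theta(t)\|$ and $u(t)=\Theta(t)/R(t)$. By (\ref{eq:units}), both $y(t)$ and $\Theta(t+1)-\Theta(t)$ have norm at most $1$. Squaring the queue equations gives $R(t+1)^2\leq R(t)^2+2\ip{\Theta(t)}{y(t)}+1$. Hence, when $R(t)>0$:
\begin{equation}\label{eq:drift}
R(t+1)-R(t)\leq\ip{u(t)}{y(t)}+\frac1{2R(t)}.
\end{equation}
For a compact set $\Gamma_0\subseteq\mathcal X$, which is ignored when there is no cost, define
\[ Y_k(u,\omega)=\min_{I\in\mathcal I,\,\gamma\in\Gamma_0}\ip{u}{y(k,\omega,I,\gamma)}. \]
Its mean under $F_k$ is the max-weight functional. Our controllers never estimate it.

Call $X(\omega)$ a \emph{descent variable} for option $g$ if its values lie in an interval of length $2$ contained in $[-1,\infty)$, and its mean under $F_g$ is at most $-\epsilon/2$.

\begin{lem}\label{lem:dom}
Let $0<\epsilon\leq1$ and $R(t_0)=r\geq4/\epsilon$. Suppose $Y_g(u(t_0),\cdot)$ has mean at most $-\epsilon$ under $F_g$. Suppose that on slots $t_0\leq t\leq t_0+\epsilon r/8$ the controller minimizes $\ip{\Theta(t)}{y}$ over $I\in\mathcal I$ and over $\gamma$ in a set containing $\Gamma_0$. Then $X(\omega)=Y_g(u(t_0),\omega)+\epsilon/2$ is a descent variable, and on each of these slots with $k(t)=g$:
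\begin{equation}\label{eq:dom}
R(t+1)-R(t)\leq X(\omega(t)).
\end{equation}
\end{lem}
\begin{IEEEproof}
On these slots $\|u(t)-u(t_0)\|\leq2(t-t_0)/r\leq\epsilon/4$ and $1/(2R(t))\leq\epsilon/4$. The function $Y_g$ is $1$-Lipschitz in $u$, and has values in $[-1,1]$ on unit vectors. Now apply (\ref{eq:drift}).
\end{IEEEproof}

\section{Scheduling by Level Crossings}

\subsection{The Level Crossing Algorithm}

Define a spacing $d(r)$, a timeout probability $\delta(r)$, and \emph{levels} $c_0<c_1<\cdots$ by
\begin{equation}\label{eq:levels}
d(r)=\max[1,(r/K^2)^{1/5}],\qquad \delta(r)=\frac1{Kd(r)^3},\qquad c_0=0,\quad c_{i+1}=c_i+d(c_i).
\end{equation}
Level $i$ \emph{belongs to} option $k$ if $i\equiv k\pmod K$. Starting from any $k(0)$, perform the following on each slot.
\begin{itemize}
\item (Stage-1 Decision) Use the remembered option $k(t)$, and observe $\omega(t)$.
\item (Stage-2 Decision) Choose $I(t)$ to minimize $\ip{\Theta(t)}{y}$. If there is a cost, choose $\gamma(t)$ by (\ref{eq:gamma}) below.
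\item (Queue Updates) Update $Q$, $U$ and $Z$.
\item (Memory Update) Switch to option $k(t)+1$ (modulo $K$) if $R(t)<c_i\leq R(t+1)$ for a level $i$ that belongs to $k(t)$. Otherwise, make the same switch with probability $\delta(R(t))$, and keep the option with the remaining probability.
\end{itemize}
This is a $K$-state controller.

To see why it works, suppose that option $g$ has drift $-\epsilon$. The other options hand over at consecutive levels, so together they can raise $R$ only by about $K$ levels. Option $g$ then starts a full gap below the level that would remove it, and rarely reaches that level. It usually descends to its previous level. There it is likely to be removed by a small upward fluctuation, in which case the other options at worst return $R$ to where $g$ began. But with probability of order $\epsilon$ it passes that level without ever crossing back, and gains $K$ levels. A loss of $K$ levels is much rarer. The timeouts stop an option from holding on indefinitely while $R$ stands still.

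\subsection{The Performance Theorems}

Define $r_\epsilon=K^2\left(300\ln(e/\epsilon)/\epsilon\right)^5$.

\begin{thm}\label{thm:stable} (Stability with $K$ States)
Suppose there is no cost and Assumption 1 holds. Then the Level Crossing Algorithm satisfies (\ref{eq:con}) and (\ref{eq:stab}), and for all $T\geq1$:
\[ \frac1T\sum_{t<T}\E{\|\Theta(t)\|}\leq2r_\epsilon+1+\frac{\Psi_0}T. \]
Here $\Psi_0$ is finite and independent of $T$, and $\Psi_0\leq1$ if $\Theta(0)=0$.
\end{thm}
\begin{IEEEproof} See Appendix A. \end{IEEEproof}

Now suppose there is a cost. Let $f_{min}$ and $f_{min}+f_{diff}$ be the minimum and maximum of $f$ on $\mathcal X$, with $f_{diff}>0$. For a parameter $V>0$, choose $\gamma(t)$ to solve:
\begin{equation}\label{eq:gamma}
\mbox{Maximize } \ip{Z(t)}{\gamma}\quad\mbox{subject to}\quad\gamma\in\mathcal X,\quad f(\gamma)\leq f_{min}+f_{diff}\max[R(t)/V-1,0].
\end{equation}
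The backlog thus sets a cost target, and lowering the backlog lowers the cost.

\begin{thm}\label{thm:cost} (Convex Costs)
Suppose Assumptions 1 and 2 hold, with $\epsilon\leq\sigma$. Let $\alpha\in(0,1]$ and $V\geq r_{\alpha\epsilon}$. Then the Level Crossing Algorithm with rule (\ref{eq:gamma}) satisfies (\ref{eq:con}) and (\ref{eq:stab}), and:
\[ \limsup_{T\to\infty}f(\overline x(T))\leq f^*+11\alpha f_{diff},\qquad\limsup_{T\to\infty}\frac1T\sum_{t<T}\E{\|\Theta(t)\|}\leq12V+1. \]
\end{thm}
\begin{IEEEproof} See Appendix B. \end{IEEEproof}

The algorithm uses neither $\alpha$ nor $\epsilon$. For a fixed system, the cost gap is $O(V^{-1/5}\log V)$ as $V\to\infty$.

\subsection{Fewer than $K$ States}

Suppose there are no penalties. Call the arrivals \emph{exogenous} if $A(t)$ is a component of $\omega(t)$ that has the same mean $\lambda$ under every option. The \emph{capacity region} $\Lambda$ is the set of non-negative vectors that are entrywise at most $\E{\mu}$ under some stationary randomized policy.

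\begin{thm}\label{thm:converse} (Memory and Throughput)
Let $1\leq m\leq K$.

(a) There is an $m$-state controller that strongly stabilizes every system with exogenous arrivals for which $\lceil K/m\rceil\lambda+\epsilon\mathbf 1\in\Lambda$ for some $\epsilon>0$.

(b) Consider one initially empty queue with outcomes $\omega=(A,\mu)\in\{(1,0),(0,1),(0,0)\}$. In instance $g\in\{1,\ldots,K\}$, every option gives $A=1$ with probability $\lambda$, option $g$ gives $\mu=1$ with probability $1/2$, and the other options never serve. Thus $\Lambda=[0,1/2]$. If $m/(2K)\leq\lambda\leq1/2$, then every $m$-state controller fails to strongly stabilize at least one of these instances.
\end{thm}
\begin{IEEEproof} See Appendix C. \end{IEEEproof}

For $m<K$, the rate $\lambda=m/(2K)$ has positive slack. Hence $K$ states are necessary and sufficient for stabilizing all systems that satisfy Assumption 1.

\section{Reducing the Backlog}

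The bound in Theorem \ref{thm:stable} covers all systems, but its dependence on $\epsilon$ is worse than that of algorithms with unbounded memory. This section treats two settings in which bounded memory achieves order $1/\epsilon$, up to a logarithm. In both there are no penalties and $Q(0)=0$.

\subsection{A Single Queue}

\begin{thm}\label{thm:single}
Let $L=1$ and suppose Assumption 1 holds. Run the Level Crossing Algorithm with $c_i=K(1+1/K)^i$ and $\delta(r)=(K+r)^{-10}$. Then, for an absolute constant $C$ and all $T\geq1$:
\[ \frac1T\sum_{t<T}\E{Q(t)}\leq C\,\frac K\epsilon\ln\frac K\epsilon. \]
\end{thm}
\begin{IEEEproof} See Appendix D. \end{IEEEproof}

\emph{Remark 1:} This is the order proved for the upper confidence bound algorithm in \cite{flw}. That paper also shows that for $K\geq2^{14}$ and $\epsilon\leq1/4$, every policy has worst case time average backlog at least $K/(2^{14}\epsilon)$ packets. The worst case is over horizons and over Bernoulli instances with slack at least $\epsilon$. In this sense, unlimited memory can improve on Theorem \ref{thm:single} by at most a logarithmic factor.

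\subsection{Many Queues in Heavy Traffic}

With several queues, a mixture of options is typically needed. Cycling through the options outside this mixture is wasteful, so we let the controller also remember a subset of options.

List the $H=2^K-1$ nonempty subsets as $\mathcal A_1,\ldots,\mathcal A_H$, and extend the list periodically. The \emph{Nested Algorithm} has a counter $n\geq1$, initially $1$. It runs the Level Crossing Algorithm with parameters (\ref{eq:levels}), mapping the $K$ memory states onto the options of $\mathcal A_n$ by a fixed surjection for each subset. After each slot it updates $n$, using the new value of $R$:
\begin{itemize}
\item (Up) If $R\geq8^n$, add $1$ to $n$. Otherwise, add $1$ with probability $8^{-10n}$.
\item (Down) Then, while $n>H$ and $R<8^{n-H-1}$, subtract $H$ from $n$.
\end{itemize}
After each update $R<8^n$, and either $n\leq H$ or $R\geq8^{n-H-1}$. Given $R$, this leaves at most $H+1$ consecutive values for $n$. It therefore suffices to store $n$ modulo $2H$, and the controller has $2HK<K2^{K+1}$ states.

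\begin{thm}\label{thm:heavy}
Suppose arrivals are exogenous, $\omega=(A,S)$ for a channel state $S$ in a finite set, $\mathcal I$ is finite, and $\mu=\hat\mu(k,S,I)$. Fix $\hat\mu$, the distribution of $S$ under each option, and any $\lambda^*\in\Lambda$. There is a constant $C$, depending on these, such that the Nested Algorithm satisfies
\[ \frac1T\sum_{t<T}\E{\|Q(t)\|}\leq\frac C\epsilon\ln\frac e\epsilon \]
for all $T\geq1$, all $\epsilon\in(0,1]$, and all arrivals that obey (\ref{eq:units}) and have mean $\lambda\leq\lambda^*-\epsilon\mathbf 1$.
\end{thm}
\begin{IEEEproof} See Appendix E. \end{IEEEproof}

\emph{Remark 2:} The point $\lambda^*$ may be a corner of $\Lambda$, so no resource pooling condition is needed. The order $1/\epsilon$ cannot be improved in general, since it already occurs for one queue with known Bernoulli arrivals and service. The constant $C$ given by our proof is at least doubly exponential in $K$.

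\section{Conclusion}

In 2-stage systems with bounded increments and positive slack, ignorance of the stage-1 distributions costs a time-invariant controller exactly one memory state per option. The backlog supplies the remaining information. Two questions are left open: the exact throughput fraction when $m$ does not divide $K$, and the best backlog that $K$ states can guarantee for several queues.

\section*{Appendix A --- Proof of Theorem \ref{thm:stable}}

The following definitions and Lemma \ref{lem:cycle} apply to any levels whose gaps are at least $1$. Define
\[ \nu(t)=\min\{i\geq0: i\equiv k(t)\ (\mathrm{mod}\ K),\ c_i>R(t)\}. \]
If there is no switch at the end of slot $t$, then $R(t+1)<c_{\nu(t)}$ and so $\nu(t+1)\leq\nu(t)$. If there is a switch, then $R(t+1)<c_{\nu(t)}+1\leq c_{\nu(t)+1}$ and so $\nu(t+1)\leq\nu(t)+1$.

Fix an option $g$. Let $G(t)$ be the least $i\geq\nu(t)$ with $i\equiv g\pmod K$. It follows that \emph{$G$ can increase only at a switch away from $g$, and then by at most $K$.} A \emph{cycle} begins on a slot with $k(t)\neq g$ and ends with the next switch away from $g$. It contains at most $K$ switches.

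\begin{lem}\label{lem:cycle}
Let $X$ be a descent variable for $g$. Let $a,\Delta,\bar\delta>0$ and $\eta=2\bar\delta(\Delta+1)/\epsilon$. One can attach to a cycle a variable $\xi\in\{-1,0,1\}$, independent of the earlier history, with
\[ Pr[\xi=1]\leq e^{-\epsilon a}+\eta,\qquad Pr[\xi=-1]\geq\epsilon/2-e^{-\epsilon a}-2\eta, \]
such that a cycle that begins with $G=i$ ends with $G\leq i+K\xi$ whenever the following hold:

(i) $c_i-c_{i-1}\geq a+1$, and both $c_i-c_{i-K}$ and $c_{i-K}-c_{i-2K}$ are at most $\Delta$.

(ii) On each slot of the cycle with $k(t)=g$ and $R(t)\geq c_{i-2K}$, inequality (\ref{eq:dom}) holds and $\delta(R(t))\leq\bar\delta$.

For fixed $X,a,\Delta,\bar\delta$, the variables attached to different cycles are i.i.d.
\end{lem}
\begin{IEEEproof}
Let $B$ be the all-time maximum of a random walk that starts at $0$ and has steps distributed as $X$. We use three facts.

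First, Hoeffding's lemma gives $\E{e^{\epsilon X}}\leq1$, and so $Pr[B\geq z]\leq e^{-\epsilon z}$ for all $z\geq0$. Second, by Wald's identity and $X\geq-1$, the mean time for the walk to fall below $-\Delta$ is at most $2(\Delta+1)/\epsilon$. Third, $B$ has finite mean and is distributed as $\max[X+B,0]$, with $X$ independent of $B$. Thus $\E{\max[-X-B,0]}=-\E{X}\geq\epsilon/2$. Since $-X-B\leq1$, we obtain
\[ Pr[B=0]\geq Pr[X+B<0]\geq\epsilon/2. \]

Implement timeouts by comparing a uniform variable with $\delta(R(t))$. Give the cycle two fresh tapes, each an i.i.d. sequence of pairs consisting of an outcome from $F_g$ and an independent uniform variable. While $g$ is in use, read the first tape until the first slot with $R(t)<c_{i-K}$, and read the second tape from that slot on. This does not change the law of the process.

Each tape defines a walk with steps $X(\omega)$. Call a tape \emph{quiet} if all its uniform variables exceed $\bar\delta$, up to and including the step on which its walk falls below $-\Delta$. This has probability at least $1-\eta$. Define $\xi$ as follows. If the first tape is not quiet or its walk reaches $a$, then $\xi=1$. Otherwise, $\xi=-1$ if the second tape is quiet and its walk never exceeds $0$, and $\xi=0$ if not. The probability bounds follow.

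The cycle always ends with $G\leq i+K$. On the slot before $g$ is taken up we have $\nu\leq i-1$. So $g$ starts with $R<c_{i-1}+1\leq c_i-a$.

If $\xi\leq0$, then (\ref{eq:dom}) keeps $R$ below $c_i$, with no timeout, until $R<c_{i-K}$. Option $g$ is still in use at that time, so $G\leq i-K$, and the cycle ends with $G\leq i$. If $\xi=-1$, then $R$ next stays below $c_{i-K}$, with no timeout, until $R<c_{i-2K}$. The cycle then ends with $G\leq i-K$.
\end{IEEEproof}

For the rest of this appendix we use the parameters (\ref{eq:levels}).

\begin{lem}\label{lem:frame}
Suppose the hypotheses of Lemma \ref{lem:dom} hold with $r\geq r_\epsilon$. Then there is a stopping time $t_0+\tau$, with $1\leq\tau\leq\epsilon r/8$, such that, given the history up to $t_0$:
\[ \E{2^{(\nu(t_0+\tau)-\nu(t_0))/K}}\leq1/2. \]
\end{lem}
\begin{IEEEproof}
Write $d=d(r)$, so that $r=K^2d^5$ and $\epsilon d\geq300\ln(e/\epsilon)$. If $k(t_0)=g$, start the first cycle after the first switch. Otherwise start it at $t_0$. In both cases $G\leq\nu(t_0)+K$ up to and including its start. Let $n=\lceil24/\epsilon\rceil$. Let $\tau$ be the time needed to complete $n$ cycles, truncated at $\lfloor\epsilon r/8\rfloor$.

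During these slots $R\in[7r/8,9r/8]$. On $[r/2,2r]$, the functions $d(\cdot)$ and $\delta(\cdot)$ are within a factor $2$ of their values at $r$. The levels in condition (i) lie within $4Kd\leq r/4$ of the value of $R$ at the start of the cycle. Hence Lemma \ref{lem:cycle} applies to every cycle completed by $t_0+\tau$, with
\[ a=d/2-1,\qquad\Delta=2Kd,\qquad\bar\delta=2/(Kd^3). \]
Here $\eta\leq12/(\epsilon d^2)\leq\epsilon/7500$ and $e^{-\epsilon a}\leq\epsilon/7500$. Thus $Pr[\xi=1]\leq\epsilon/3750$ and $Pr[\xi=-1]\geq\epsilon/3$. Writing $\xi^+=\max[\xi,0]$, we have:
\[ \E{2^{\xi_1+\cdots+\xi_n}}\leq(1-\epsilon/8)^n\leq e^{-3},\qquad\E{4^{\xi_1^++\cdots+\xi_n^+}}\leq(1+\epsilon/1250)^n\leq2. \]

There are at most $Kn+1\leq26K/\epsilon$ switches by time $t_0+\tau$, and each slot has a switch with conditional probability at least $1/(2Kd^3)$. So $\E{\tau}\leq52K^2d^3/\epsilon$. By Markov's inequality, the probability that the $n$ cycles are not completed is at most
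\[ 16\,\E{\tau}/(\epsilon r)\leq832/(\epsilon d)^2\leq1/100. \]

Since $\nu\leq G$, the exponent in the lemma is at most $1+\sum_j\xi_j$ if the cycles are completed, and at most $1+\sum_j\xi_j^+$ otherwise. By the Cauchy--Schwarz inequality, the expectation is at most $2(e^{-3}+\sqrt{2/100})<1/2$.
\end{IEEEproof}

The function $\nu$ does not depend on $g$. We can therefore apply Lemma \ref{lem:frame} repeatedly, with a different $g$ each time.

\begin{lem}\label{lem:avg}
Let $r_0\geq r_\epsilon$. Suppose the hypotheses of Lemma \ref{lem:dom} hold for some $g$ whenever $R(t_0)\geq r_0$. Then, with $\Psi_0$ as described in Theorem \ref{thm:stable}:
\[ \frac1T\sum_{t<T}\E{\max[R(t)-(1+\epsilon)r_0,0]}\leq1+\frac{\Psi_0}T. \]
\end{lem}
\begin{IEEEproof}
Divide time into frames. A frame that begins with $R\geq r_0$ has the length $\tau$ of Lemma \ref{lem:frame}. Any other frame has one slot. Let $i_0$ be the first index with $c_{i_0}>r_0+1$. Let $\Psi_j$ be the value of $2^{(\nu-i_0)/K-1}$ at the start of frame $j\geq0$. This is at most $1$ when $R<r_0+1$. Therefore $\E{\Psi_{j+1}}\leq\E{\Psi_j}/2+1$, which gives $\E{\Psi_j}\leq2+2^{-j}\Psi_0$.

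Consider the sum of $\max[R(t)-(1+\epsilon)r_0,0]$ over a frame $j$ that begins with $R=r$. It is zero unless $r\geq(1+\epsilon/2)r_0$. In that case it is at most $r^2$, and $r-r_0\geq\epsilon r/3$. Gaps that start at or below $r$ are at most $d=d(r)$, so
\[ \frac{\nu-i_0}K\geq\frac{\epsilon r}{3Kd}-1\geq100Kd^3-1. \]
Thus $\Psi_j\geq2K^4d^{10}=2r^2$. In all cases the sum over frame $j$ is at most $\Psi_j/2$. The first $T$ frames cover the first $T$ slots, and the result follows.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:stable}]
For any unit vector $u\geq0$, the policy of Assumption 1 has $\E{\ip uy}\leq-\epsilon\|u\|_1\leq-\epsilon$. This expectation is an average over options. So for some $g$, the mean of $Y_g(u,\cdot)$ is at most $-\epsilon$. Lemma \ref{lem:avg} with $r_0=r_\epsilon$ gives the backlog bound.

Since $R$ changes by at most $1$ per slot, a bounded time average of $\E{R(t)}$ forces $\E{R(T)}/T\to0$. Finally, $h(\overline x(T))-b\leq\E{U(T)}/T$, which proves (\ref{eq:con}).
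\end{IEEEproof}

\section*{Appendix B --- Proof of Theorem \ref{thm:cost}}

Define
\[ \Gamma_0=\{\gamma\in\mathcal X:f(\gamma)\leq f^*+\alpha f_{diff}\},\qquad r^*=V\left(1+\alpha+\frac{f^*-f_{min}}{f_{diff}}\right)\in[V,3V]. \]
When $R(t)\geq r^*$, the feasible set in (\ref{eq:gamma}) contains $\Gamma_0$.

Let $u=[u_Q;u_U;u_Z]$ be a unit vector with $u_Q,u_U\geq0$. Let $x'$ and $x^*$ be the mean penalties in Assumptions 1 and 2. Use the first policy with probability $\alpha$ and the second otherwise, together with
\[ \gamma=\alpha(x'+\sigma\,\mathrm{sign}(u_Z))+(1-\alpha)x^*. \]
This comparison is adapted from \cite{neely}. Convexity gives $\gamma\in\Gamma_0$, and $\E{\ip uy}\leq-\alpha\epsilon\|u\|_1\leq-\alpha\epsilon$. So for some $g$, the mean of $Y_g(u,\cdot)$ is at most $-\alpha\epsilon$.

Let $r_0=(1+\alpha)r^*$. If $R(t_0)=r\geq r_0$, then $R\geq r^*$ for the next $\alpha\epsilon r/8$ slots. Hence Lemma \ref{lem:avg} applies with $\alpha\epsilon$ in place of $\epsilon$. Since $(1+\alpha\epsilon)r_0\leq r^*+9\alpha V\leq12V$, the quantity
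\[ D(t)=\max[R(t)-r^*-9\alpha V,0] \]
satisfies $\limsup_T\frac1T\sum_{t<T}\E{D(t)}\leq1$. This proves the backlog bound, and (\ref{eq:con}) follows as in Appendix A.

By (\ref{eq:gamma}), $f(\gamma(t))\leq f^*+(10\alpha+D(t)/V)f_{diff}$. Let $\overline\gamma(T)$ be the time average of $\E{\gamma(t)}$. Jensen's inequality and $1/V\leq\alpha$ give $\limsup_Tf(\overline\gamma(T))\leq f^*+11\alpha f_{diff}$. Finally, $\overline x(T)-\overline\gamma(T)=\E{Z(T)-Z(0)}/T\to0$, and $f$ is uniformly continuous on $\mathcal X$. \hfill$\blacksquare$

\section*{Appendix C --- Proof of Theorem \ref{thm:converse}}

(a) Split the options into $m$ nonempty groups of size at most $\lceil K/m\rceil$. Treat each group as a new option that draws one of its members uniformly. Since services are non-negative, the new system can offer at least $1/\lceil K/m\rceil$ times any mean service vector of the old one. It therefore satisfies Assumption 1, and Theorem \ref{thm:stable} applies. For $m=1$, apply that theorem to two identical copies of the single group, so that the memory has no effect.

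(b) Let $p_k(q)$ be the largest probability, over all memory states, of choosing option $k$ at backlog $q$. Then $\sum_kp_k(q)\leq m$, and so $\prod_kp_k(q)\leq(m/K)^K$.

Suppose every instance is strongly stable. In instance $g$, the time average distributions of $Q$ are tight. Along a subsequence they converge to a probability distribution $\pi_g$. The number of moves from $q$ to $q+1$ exceeds the number of reverse moves by at most one, so
\[ \lambda\,\pi_g(q)\leq\tfrac12\,p_g(q+1)\,\pi_g(q+1). \]
In particular, each $\pi_g(q)$ is positive for all large $q$. Multiplying over $g$ and using $2\lambda\geq m/K$ gives
\[ \prod_g\pi_g(q+1)\geq\prod_g\pi_g(q). \]
This product is eventually positive and is non-decreasing. That contradicts $\pi_g(q)\to0$. \hfill$\blacksquare$

\section*{Appendix D --- Proof of Theorem \ref{thm:single}}

\begin{lem}\label{lem:ladder}
Let $r_j=r_0\beta^j$, where $r_0\geq1$ and $\beta\geq2$. Suppose time is divided into nonempty periods, each with an integer index known at its start. The first index is at most $0$, and each index exceeds the previous one by at most $1$. During a period with index $j$ we have $R\leq r_j$. Suppose that for $j\geq1$, given the past, such a period has mean length at most $r_j^{12}$, raises the index with probability at most $r_j^{-4}$, and lowers it with probability at least $1/r_j$. Then $\frac1T\sum_{t<T}\E{R(t)}\leq\beta^{14}r_0+1$ for all $T\geq1$.
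\end{lem}
\begin{IEEEproof}
Let $a_j\leq T$ be the mean number of periods with index $j$ that start before $T$. Each fall from $j+1$ is preceded by a distinct rise from $j$. So for $j\geq1$ we have $a_{j+1}/r_{j+1}\leq a_jr_j^{-4}$, and hence $a_{j+1}\leq a_jr_j^{-2}$. Therefore
\[ a_j\leq T\prod_{i=1}^{j-1}r_i^{-2}\leq Tr_j^{1-j}. \]
Periods with $j\geq15$ contribute at most $\sum_{j\geq15}a_jr_j^{13}\leq T$ to $\sum_{t<T}\E{R(t)}$. In all other periods $R\leq r_{14}$.
\end{IEEEproof}

By Assumption 1, some option $g$ makes $X(\omega)=\min_I(A-\mu)$ a descent variable. Inequality (\ref{eq:dom}) holds whenever $k(t)=g$ and $Q(t)\geq1$. The levels belonging to $g$ have ratio $\beta=(1+1/K)^K\in[2,e)$. Let $r_0$ be the first of them above $C'(K/\epsilon)\ln(K/\epsilon)$, for a large absolute constant $C'$.

Take the periods to be the cycles of Appendix A, preceded by the initial run of $g$ if $k(0)=g$. Give a period index $j$ if it begins with $c_G=r_j$. Then $R<r_j$ throughout the period, and the first index is at most $0$. For $j\geq1$, Lemma \ref{lem:cycle} applies with
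\[ a=r_j/(K+1)-1,\qquad\Delta=r_j,\qquad\bar\delta=(8/r_j)^{10}. \]
For large $C'$, both $e^{-\epsilon a}$ and $\eta$ are at most $r_j^{-5}$. The index therefore rises with probability at most $r_j^{-4}$, and falls with probability at least $\epsilon/4\geq1/r_j$. The timeouts bound the mean length by $K(K+r_j)^{10}\leq r_j^{12}$. Lemma \ref{lem:ladder} proves the theorem. \hfill$\blacksquare$

\section*{Appendix E --- Proof of Theorem \ref{thm:heavy}}

Constants in this appendix may depend on the channel model and on $\lambda^*$, but not on $\epsilon$ or the arrivals.

Take a stationary randomized policy with $\E{\mu}\geq\lambda^*$. Let $p_k$ be its option probabilities, and let $\mathcal A=\{k:p_k>0\}$. Define the concave, piecewise linear functions
\[ e_k(u)=\ip u{\lambda^*}-\mathbb E_k\left\{\max_I\ip u{\hat\mu(k,S,I)}\right\}, \]
where $\mathbb E_k$ is expectation under option $k$. Define the polyhedral cone
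\[ \mathcal C=\{u\geq0:e_k(u)\geq0\mbox{ for all }k\in\mathcal A\}. \]
Since $\sum_kp_ke_k(u)\leq0$ for $u\geq0$, each $e_k$ with $k\in\mathcal A$ vanishes on $\mathcal C$.

A positive combination of convex functions is linear on $\mathcal C$ only if each of them is affine there. So for $k\in\mathcal A$, each $S$ of positive probability under $k$, and each $I$, the continuous function
\begin{equation}\label{eq:gap}
u\mapsto\max_{I'}\ip u{\hat\mu(k,S,I')}-\ip u{\hat\mu(k,S,I)}
\end{equation}
is non-negative and linear on $\mathcal C$. The same is true of the coordinates $u\mapsto u_l$. Call these finitely many functions \emph{test functions}. On any face of $\mathcal C$, a test function either vanishes identically or is positive on the relative interior.

Projection onto a cone is a standard heavy traffic device \cite{ms}. Here we use all faces at once. For each nonzero face $\Phi$ of $\mathcal C$, including $\mathcal C$ itself, let $\Pi_\Phi$ be projection onto $\Phi$. For positive weights $\kappa_1,\ldots,\kappa_L\leq1/4$, define the \emph{terms}
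\[ N_0(Q)=\|Q\|,\qquad N_\Phi(Q)=(1+\kappa_{\dim\Phi})\|\Pi_\Phi Q\|, \]
and let $N_{max}(Q)$ be the largest term.

\begin{lem}\label{lem:faces}
There are weights, and constants $0<\rho\leq\theta/4\leq1$, such that for every unit vector $u\geq0$:

(a) If $N_0(u)\geq N_{max}(u)-\theta$, then $e_k(u)\leq-\rho$ for some $k\in\mathcal A$.

(b) If $N_\Phi(u)\geq N_{max}(u)-\theta$, then $\|\Pi_\Phi u\|\geq1/2$, and every test function that does not vanish identically on $\Phi$ is at least $\rho$ at $u$.
\end{lem}
\begin{IEEEproof}
Set $\kappa_0=1$. We choose $\kappa_j\leq\kappa_{j-1}/4$ in turn, and then set $\theta=\kappa_L/2$. Recall that $\|\Pi_\Phi u\|^2=1-\mathrm{dist}(u,\Phi)^2$.

In (b), let $j=\dim\Phi$. Comparison with $N_0$ gives $\|\Pi_\Phi u\|\geq(1-\kappa_j)/(1+\kappa_j)\geq1/2$. Thus $\mathrm{dist}(u,\Phi)\leq2\sqrt{\kappa_j}$. Comparison with a nonzero proper face $\Phi'$ of $\Phi$ gives
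\[ \|\Pi_{\Phi'}u\|\leq(1+\kappa_{j-1}/2)/(1+\kappa_{j-1}). \]
So $u$ is at distance at least $\zeta_j$ from every proper face of $\Phi$, where $\zeta_j>0$ depends only on $\kappa_{j-1}$. The unit vectors of $\Phi$ with this property form a compact subset of its relative interior. By compactness, the test functions in (b) have a positive lower bound at all such $u$ once $\kappa_j$ is small enough.

In (a), either $\mathcal C=\{0\}$ or $\|\Pi_{\mathcal C}u\|\leq(1+\kappa_L/2)/(1+\kappa_L)$. So $u$ lies in a compact set disjoint from $\mathcal C$, on which $\min_{k\in\mathcal A}e_k$ is negative. Any sufficiently small $\rho$ now works.
\end{IEEEproof}

A \emph{leg} is a run of slots that ends when the Up or Down rule changes $n$. Every leg begins with $R\leq8^{n-1}+1$.

\begin{lem}\label{lem:leg}
There is a constant $C'$ such that, if $\mathcal A_n=\mathcal A$ and $r=8^n\geq(C'/\epsilon)\ln(e/\epsilon)$, then a leg with counter $n$ ends with an Up move with conditional probability at most $r^{-4}$.
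\end{lem}
\begin{IEEEproof}
Consider the process in which $n$ is frozen. Let $P=\lceil C''\ln r\rceil$, where we take first $C''$ and then $C'$ large. With $\nu$ as in Appendix A, define
\[ J=c_\nu^P+\sum_\Phi N_\Phi(Q)^P. \]
We have $c_\nu>R$, and $c_\nu/R\to1$ as $R\to\infty$.

Divide time into steps. Stop at the first step boundary with $R<8^{-H-1}r$ or $R\geq r/2$. At the start of a step, call a term \emph{leading} if its value at $u=Q/R$ is within $\theta/2$ of $N_{max}(u)$. If $N_0$ is leading, then Lemma \ref{lem:faces}(a) and $\lambda\leq\lambda^*$ allow us to use the stopping time of Lemma \ref{lem:frame}, with slack $\rho$, as the step. Otherwise the step is one slot.

A step has at most $\rho R/8$ slots, so it moves $u$ by at most $\rho/4$. Each term is $5/4$-Lipschitz. Hence leading terms stay within $\theta$ of the maximum throughout the step. Also $R<r$ until we stop. We now bound the three kinds of summands in $J$.

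\emph{Terms that are not leading.} At the end of the step, each such term (with $c_\nu$ in place of $N_0$) is at most $1-\theta/5$ times the initial value of $N_{max}(Q)$. For large $C''$, their $P$th powers total at most $r^{-3}$ times the initial value of $J$.

\emph{A leading term $N_\Phi$.} On a slot of the step, let $W=\|\Pi_\Phi Q\|\geq R/2$ and $v=\Pi_\Phi Q/W$. The chosen action makes (\ref{eq:gap}) zero at $u$. By Lemma \ref{lem:faces}(b), it also makes (\ref{eq:gap}) zero at $v$. By the same lemma, $v_l>0$ implies $Q_l\geq\rho R\geq1$, so no service is wasted at such a queue. The increment $z$ of $Q$ therefore has conditional mean satisfying
\[ \E{\ip vz}=\ip v{\lambda-\lambda^*}+e_k(v)\leq-\epsilon. \]
Because $\|\Pi_\Phi Q\|$ is the distance from $Q$ to the polar cone of $\Phi$, the next value $W'$ satisfies $|W'-W|\leq1$ and
\[ W'\leq\|\Pi_\Phi Q+z\|\leq W+\ip vz+1/(2W). \]
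For large $C'$ we have $P/W\leq\epsilon/2$. Hoeffding's lemma then gives
\[ \E{(W'/W)^P}\leq\E{e^{P(W'-W)/W}}\leq e^{-P\epsilon/(4W)}\leq1-2r^{-2}. \]
By optional stopping, $N_\Phi(Q)^P$ contracts in mean by this factor over the whole step.

\emph{The leading term $N_0$.} The sequence $\ln c_i$ is concave for $i\geq1$. If $\nu'$ is the value of $\nu$ at the end of the step, it follows that
\[ (c_{\nu'}/c_\nu)^P\leq\left(2^{(\nu'-\nu)/K}\right)^\chi,\qquad\chi=PK\log_2(c_{\nu+1}/c_\nu). \]
Here $\chi$ is of order $r^{-4/5}\ln r$, so $1/r\leq\chi\leq1$. By Jensen's inequality and Lemma \ref{lem:frame}, the mean of the left side is at most $2^{-\chi}\leq1-2r^{-2}$.

Together, these show that $J$ contracts in mean by the factor $1-r^{-2}$ on each step. Initially $J$ is at most a constant times $(r/6)^P$, while $R\geq r/2$ implies $J\geq(r/2)^P$. So the probability of stopping with $R\geq r/2$ is $O(3^{-P})$, which is at most $r^{-5}$.

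Further, $\ln J$ falls in mean by at least $r^{-2}$ per step, and stays in an interval of length $O(P)$. Each step has at most $r$ slots. The mean number of slots until stopping is thus $O(r^3\ln r)$, which is at most $r^4$. A random Up move occurs in these slots with probability at most $r^{-6}$. If neither of these two events occurs, the leg ends by the Down rule alone.
\end{IEEEproof}

Let $n_0>H$ be the least such counter value to which Lemma \ref{lem:leg} applies. Set $r_0=8^{n_0}$ and $\beta=8^H$. Define the index of $n$ as the least $j$ with $n\leq n_0+jH$, so that $R<r_j$. End a period whenever the index changes or a leg with subset $\mathcal A$ ends.

A period with index $j\geq1$ has at most $H$ legs, each of mean length at most $r_j^{10}$. Its mean length is therefore at most $r_j^{12}$. It lowers the index unless it contains a leg with counter $n_0+jH$ that ends with an Up move. By Lemma \ref{lem:leg}, this has probability at most $r_j^{-4}$. Lemma \ref{lem:ladder} now bounds the time average backlog by $8^{14H}r_0+1=O(\epsilon^{-1}\ln(e/\epsilon))$. \hfill$\blacksquare$

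\end{document}
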